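\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\gk}{\gamma_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}

\title{Exponential Penalization of Controlled Sweeping Processes with Bounded Moving Sets: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
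We give a short proof of Nour's convergence theorem \cite{Nour} for the exponential penalty method with piecewise constant controls, applied to a Mayer problem over a sweeping process. The moving set is bounded and is defined by finitely many inequalities, which are Lipschitz in time, $\mathcal C^{1,1}$ in the state, and have positively linearly independent active gradients. The cost and the perturbation are Lipschitz in the state, the control set is compact, and the velocity sets are convex. An energy estimate and a Gronwall inequality replace the geometric analysis of the constraint boundaries, and only textbook results are used. In particular, the boundaries need not be connected.
\end{abstract}

\section{Introduction}

We study the approximation of the Mayer problem
\[
\begin{array}{l}
(P)\colon\ \text{Minimize } g(x(T))\ \text{ over } u\in\UU \text{ and } x\in AC([0,T];\R^n) \text{ satisfying}\\[4pt]
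\qquad (D)\ \begin{cases}\dot x(t)\in f(x(t),u(t))-N_{C(t)}(x(t)),& \text{a.e. } t\in[0,T],\\ x(0)=x_0.\end{cases}
\end{array}
\]
The data are a horizon $T>0$, maps $g\colon\R^n\to\R$ and $f\colon\R^n\times\R^m\to\R^n$, a moving set
\[
C(t):=\{x\in\R^n:\psi_i(t,x)\le0,\ i=1,\dots,r\}
\]
with Clarke normal cone $N_{C(t)}$, a point $x_0\in C(0)$, and a nonempty set $U\subset\R^m$. The class $\UU$ consists of the measurable functions on $[0,T]$ with values in $U$ almost everywhere. We call $(x,u)$ \emph{admissible} when it meets the constraints of $(P)$, and \emph{optimal} when it also attains the minimum.

The sweeping process is due to Moreau \cite{Moreau}. In \cite{PFS19}, de Pinho, Ferreira and Smirnov replaced the normal cone by an exponential penalty term. In \cite{PFS20} they combined this with piecewise constant controls to obtain a numerical method for a fixed smooth convex set. Nour and Zeidan treated fixed nonconvex sets in \cite{NZ22} and fixed nonsmooth sets in \cite{NZ24}, and Nour \cite{Nour} proved convergence for nonsmooth moving sets.

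The proof in \cite{Nour} discretizes the control in the penalized system. For this it uses a one-sided Lipschitz estimate that is uniform in the penalty parameter. The estimate is obtained by showing that the constraint boundaries are uniformly quasiconvex, transferring this property to inner level sets through bi-Lipschitz projections, and integrating generalized Hessians along curves in those level sets. The proof also adapts an invariance theorem for inner approximations of $C(t)$ from \cite{NZpmp,CZ} and two error estimates from \cite{NZ24}.

Our aim is to prove the same theorem directly. Exact and penalized trajectories both solve an equation
\[
\dot x=f(x,u)-\sum_i\xi_i\nabla_x\psi_i(t,x),\qquad \xi_i\ge0.
\]
Among the solutions that stay in $C(t)$, the exact ones are those for which the \emph{gap} $\int_0^T\sum_i\xi_i|\psi_i(t,x)|\,dt$ vanishes. Differentiating the penalty function along a penalized trajectory shows at once that it stays in $C(t)$, that its multipliers are bounded in $L^2$, and that its gap is small. A Gronwall inequality then compares a penalized trajectory with an exact one, \emph{even when their controls differ}. We therefore never compare two penalized trajectories, and the one-sided Lipschitz estimate is not needed.

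Several ingredients are known. For equal controls and bounded multipliers, the Gronwall computation is that of \cite[Proposition 5.7]{NZ24} (Proposition 4.2 in the arXiv version), and estimates of this kind are classical for reflected equations \cite{LS}. The passage to the limit follows \cite[Theorem 2.2]{PFS23}. The energy computation is the usual one for perturbed gradient flows \cite{Brezis}, and the gap is the complementarity gap of nonlinear programming. A different residual that characterizes solutions of sweeping processes is studied in \cite{GV}. What we add is the use of the energy estimate, through inequality \eqref{cq} below, in place of the invariance theorem, and the treatment of both approximation errors by a single comparison.

Section~\ref{s2} fixes the notation and the hypotheses. The scheme and the theorem are stated in Section~\ref{s3}, and Section~\ref{s4} has two examples on their scope. The proof is in Section~\ref{s5}, and Section~\ref{s6} concludes.

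\section{Notation and Hypotheses}\label{s2}

\subsection{Notation and Standard Facts}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$, and $B_\rho$ for the open ball of radius $\rho$ about the origin. For $\lambda\in\R^r$ we put $|\lambda|:=\sum_i|\lambda_i|$. The Clarke tangent cone $T_S(x)$ is a closed convex cone whose polar is $N_S(x)$, and $N_S(x)=\emptyset$ when $x\notin S$. Vectors are \emph{positively linearly independent} if no nontrivial combination of them with nonnegative coefficients is zero.

Apart from basic facts on ordinary differential equations, integration and weak convergence, we use two results.
\begin{itemize}
\item[(F1)] \cite[Theorem 6.14]{RW}. Let $S=\{x:\varphi_i(x)\le0,\ i=1,\dots,r\}$ with each $\varphi_i$ of class $\mathcal C^1$, and let $x\in S$. If the gradients $\nabla\varphi_i(x)$ with $\varphi_i(x)=0$ are positively linearly independent, then $N_S(x)$ is the set of their nonnegative combinations.
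\item[(F2)] Filippov's lemma, \cite[Theorem 14.16]{RW}. Let $Z\subset\R^a$ be closed, let $F\colon[0,T]\times Z\to\R^b$ be continuous, and let $w$ be measurable with $w(t)\in F(t,Z)$ a.e. Then $w(t)=F(t,z(t))$ a.e.\ for some measurable $z\colon[0,T]\to Z$.
\end{itemize}

\subsection{Hypotheses}

Let $G:=\{(t,x):t\in[0,T],\ x\in C(t)\}$ and $C_{[0,T]}:=\bigcup_{t\in[0,T]}C(t)$. The following hypotheses are in force in all our results.
\begin{itemize}
\item[\textbf{H1}:] On $C_{[0,T]}\times U$, the map $f$ is continuous, bounded in norm by $M$, and $M$-Lipschitz in $x$.
\item[\textbf{H2}:] The set $U$ is compact, and $f(x,U)$ is convex for each $x\in C_{[0,T]}$.
\item[\textbf{H3}:] Each $\psi_i$ is continuous on $[0,T]\times\R^n$ and of class $\mathcal C^1$ in $x$. There are $R,M_t,M_\psi>0$ such that, for all $i$, all $t,s\in[0,T]$ and all $x,y\in B_{2R}$, we have $\emptyset\ne C(t)\subset B_R$ and
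\[
|\psi_i(t,x)-\psi_i(s,x)|\le M_t|t-s|,\qquad
\|\nabla_x\psi_i(t,x)-\nabla_x\psi_i(t,y)\|\le2M_\psi\|x-y\|.
\]
At each $(t,x)\in G$, the gradients $\nabla_x\psi_i(t,x)$ with $\psi_i(t,x)=0$ are positively linearly independent.
\item[\textbf{H4}:] The restriction of $g$ to $C(T)$ is Lipschitz with constant $L_g$.
\end{itemize}
By (H3), the set $G$ is compact.

\begin{remark}
The hypotheses of \cite{Nour} imply these. There, convex combinations of active gradients must have norm greater than a constant $2\eta>0$. In addition, each set $C_i(t):=\{x:\psi_i(t,x)\le0\}$ must lie in $B_R$ and have connected boundary (or be convex, if $n=1$).
\end{remark}

\section{Main Result}\label{s3}

Fix positive sequences $(\gk)$ and $(\sigma_k)$ with
\begin{equation}\label{param}
\gk\to\infty,\qquad \sigma_k\to0,\qquad \gk\sigma_k\to\infty.
\end{equation}
This includes the choice made in \cite{NZ24,Nour}, which is
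\begin{equation}\label{theirs}
\sigma_k=\frac{rM_\psi}{2\eta^2\gk}\ln\frac{r\eta\gk}{2M}.
\end{equation}
If $x_0\in\inte C(0)$, let $x_0^k:=x_0$. Otherwise let $I:=\{i:\psi_i(0,x_0)=0\}$, let $v_i$ be the projection of $-\nabla_x\psi_i(0,x_0)$ onto $T_{C(0)}(x_0)$, and put
\[
d:=\sum_{i\in I}v_i,\qquad x_0^k:=x_0+\sigma_k\frac d{\|d\|}.
\]
The penalized system is
\[
(D_{\gk})\qquad \dot x=f(x,u)-\sum_{i=1}^r\gk e^{\gk\psi_i(t,x)}\nabla_x\psi_i(t,x)\ \text{ a.e.},\qquad x(0)=x_0^k.
\]
Given $N\in\N$, set $h:=T/N$ and let $\UU^N$ be the set of $u\in\UU$ that are constant on each mesh interval $[(j-1)h,jh)$. The discrete problem is
\[
(P^N_{\gk})\colon\ \text{Minimize } g(x(T))\ \text{ over the solutions $(x,u)$ of $(D_{\gk})$ with } u\in\UU^N.
\]
We write $(\hat x^N_{\gk},\hat u^N_{\gk})$ for any of its minimizers, and $\tilde x^N_{\gk}$ for the solution of $(D)$ with control $\hat u^N_{\gk}$. The proof shows that these objects exist for all $N$ and all $k$ beyond some index $k_0$.

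Under the hypotheses of \cite{Nour} and with the choice \eqref{theirs}, the next statement is \cite[Theorem 3.1]{Nour}.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H4)} and \eqref{param}, and let $(\bar x,\bar u)$ be optimal for $(P)$. For each $\varepsilon>0$ there are $k_\varepsilon,N_\varepsilon\in\N$ such that, whenever $k\ge k_\varepsilon$ and $N\ge N_\varepsilon$,
\begin{gather*}
g(\bar x(T))\le g(\tilde x^N_{\gk}(T))\le g(\bar x(T))+\varepsilon,\\
g(\bar x(T))-\frac\varepsilon3\le g(\hat x^N_{\gk}(T))\le g(\bar x(T))+\frac{2\varepsilon}3.
\end{gather*}
Furthermore, every sequence of pairs $(k,N)$ with $k\to\infty$ and $N\to\infty$ has a subsequence along which $\hat x^N_{\gk}$ and $\tilde x^N_{\gk}$ converge uniformly to the same limit $\hat x$, and $(\hat x,\hat u)$ is optimal for $(P)$ for some $\hat u\in\UU$.
\end{theorem}

The same argument gives the order of convergence provided by \cite[Propositions 5.5 and 5.6]{Nour}. This complement is not needed for the theorem.

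\begin{proposition}\label{rate}
Under the assumptions of Theorem~\ref{main}, there is a constant $L_0$ such that, for all $k\ge k_0$ and $N\ge1$, both $g(\hat x^N_{\gk}(T))$ and $g(\tilde x^N_{\gk}(T))$ differ from $g(\bar x(T))$ by at most
\[
L_0\Big(\sigma_k^2+\frac{\ln\gk}{\gk}+\frac1N\Big)^{1/2}.
\]
\end{proposition}

\section{Examples}\label{s4}

The first example has a disconnected boundary. The second explains why we estimate the multipliers in $L^2$ rather than pointwise.

\begin{example}
Let $n=2$, $r=1$ and $\psi_1(t,x)=(\|x-a(t)\|^2-1)(\|x-a(t)\|^2-4)$, where $a\colon[0,T]\to\R^2$ is Lipschitz. Then $C(t)$ is a moving annulus, and $\|\nabla_x\psi_1\|$ equals $6$ and $12$ on its two boundary circles. So (H3) holds, while the connectedness hypothesis of \cite{Nour} fails.
\end{example}

\begin{example}
Let $n=r=1$, $\psi_1(t,x)=x^2-16$ and $x_0=4$, with $R=5$, $M_\psi=1$ and $\eta=3$. Then $x_0^k=4-\sigma_k$, and with the choice \eqref{theirs},
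\[
\gk e^{\gk\psi_1(0,x_0^k)}\ge\gk e^{-8\gk\sigma_k}=\gk\Big(\frac{2M}{3\gk}\Big)^{4/9}\longrightarrow\infty.
\]
For these data, the pointwise bound on the multipliers in \cite[Proposition 5.4]{Nour} requires a larger value of $M_\psi$ in \eqref{theirs}. Theorem~\ref{main} needs no such adjustment.
\end{example}

\section{Proof of the Main Result}\label{s5}

For $(t,x)\in G$ and $\lambda\in\R^r_+$, put
\[
p(t,x,\lambda):=\sum_{i=1}^r\lambda_i\nabla_x\psi_i(t,x),\qquad q(t,x,\lambda):=-\sum_{i=1}^r\lambda_i\psi_i(t,x)\ge0.
\]
Then $q=0$ exactly when $\lambda$ is supported on the active indices, so (F1) reads
\begin{equation}\label{cone}
N_{C(t)}(x)=\{p(t,x,\lambda):\lambda\in\R^r_+,\ q(t,x,\lambda)=0\}.
\end{equation}

\subsection{Preparatory Results}

\begin{lemma}\label{basic}
Each $\nabla_x\psi_i$ is continuous on $[0,T]\times\bar B_R$. There is $c>0$ such that, for all $t\in[0,T]$, $x,y\in C(t)$ and $\lambda\in\R^r_+$,
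\begin{align}
\ip{p(t,x,\lambda)}{y-x}&\le q(t,x,\lambda)+M_\psi|\lambda|\,\|y-x\|^2,\label{hypo}\\
c|\lambda|&\le\|p(t,x,\lambda)\|+q(t,x,\lambda).\label{cq}
\end{align}
\end{lemma}

\begin{proof}
By (H3), for $x,y\in B_{2R}$,
\begin{equation}\label{taylor}
|\psi_i(t,y)-\psi_i(t,x)-\ip{\nabla_x\psi_i(t,x)}{y-x}|\le M_\psi\|y-x\|^2.
\end{equation}
Hence, on $[0,T]\times\bar B_R$, each partial derivative of $\psi_i$ in $x$ is a uniform limit of continuous difference quotients, and so it is continuous. To get \eqref{hypo}, multiply \eqref{taylor} by $\lambda_i$, sum over $i$, and use $\psi_i(t,y)\le0$. Finally, $\|p\|+q$ is continuous on the compact set $G\times\{\lambda\in\R^r_+:|\lambda|=1\}$, and it has no zero there by positive linear independence. Its minimum $c$ satisfies \eqref{cq} by homogeneity.
\end{proof}

\begin{lemma}\label{start}
The points $x_0^k$ are well defined, $\|x_0^k-x_0\|\le\sigma_k$, and $\sum_ie^{\gk\psi_i(0,x_0^k)}\to0$.
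\end{lemma}

\begin{proof}
If $x_0\in\inte C(0)$, no constraint is active at $x_0$: an active $\psi_i(0,\cdot)$ would have a local maximum there, and hence a zero gradient. The claims follow in this case.

Otherwise $I\ne\emptyset$. For $i\in I$ let $a_i:=\nabla_x\psi_i(0,x_0)$. By \eqref{cone} and positive linear independence, the polar cone $N_{C(0)}(x_0)$ of $T_{C(0)}(x_0)$ contains $a_i$ but not $-a_i$. The first fact gives $\ip{a_i}{v_j}\le0$ for all $j\in I$, and the second gives $v_i\ne0$. Since $v_i$ is the projection of $-a_i$ onto a convex cone,
\[
\ip{a_i}{d}\le\ip{a_i}{v_i}=-\|v_i\|^2<0\qquad(i\in I).
\]
Thus $d\ne0$. As the remaining constraints are strict at $x_0$, there is $\theta>0$ with $\psi_i(0,x_0^k)\le-\theta\sigma_k$ for all $i$ and all large $k$. Now use $\gk\sigma_k\to\infty$.
\end{proof}

\begin{definition}
A \emph{process} is a triple $(x,u,\xi)$ with $x\in AC([0,T];\R^n)$, $u\in\UU$ and $\xi\in L^1([0,T];\R^r_+)$, such that
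\[
x(t)\in C(t)\ \text{ for all }t,\qquad \dot x=f(x,u)-p(t,x,\xi)\ \text{ a.e.}
\]
Its \emph{gap} is $\int_0^Tq(t,x,\xi)\,dt$. It is \emph{$K$-bounded} if $\int_0^T|\xi|^2dt\le K^2$, in which case $\int_0^T|\xi|\,dt\le K\sqrt T$.
\end{definition}

\begin{lemma}\label{exact}
A pair $(x,u)$ is admissible if and only if $x(0)=x_0$ and $(x,u,\xi)$ is a process with zero gap for some $\xi$.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{cone}. Conversely, an admissible $x$ satisfies $(t,x(t))\in G$ a.e., and hence everywhere. By \eqref{cone} and (F2), there is a measurable $\xi\ge0$ with $p(t,x,\xi)=f(x,u)-\dot x$ and $q(t,x,\xi)=0$ a.e. It is integrable because \eqref{cq} gives $c|\xi|\le M+\|\dot x\|$.
\end{proof}

\subsection{Key Results}

We begin with the energy estimate.

\begin{proposition}\label{energy}
There are $k_0$ and $K$ such that, for all $k\ge k_0$ and $u\in\UU$, the system $(D_{\gk})$ has a unique solution $x=x_k[u]$ on $[0,T]$. With $\xi_i(t):=\gk e^{\gk\psi_i(t,x(t))}$, the triple $(x,u,\xi)$ is a $K$-bounded process, and its gap is at most $(K\sqrt T+rT)\ln\gk/\gk$.
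\end{proposition}

\begin{proof}
Set $A:=(M^2+r^2)/2+2M_t^2/c^2$ and $b:=c^2/8$. By Lemma~\ref{start}, we can choose $k_0$ so that, for $k\ge k_0$ and $\gamma:=\gk$,
\[
\gamma\ge e,\qquad b\gamma^2\ge4A,\qquad \sum_ie^{\gamma\psi_i(0,x_0^k)}\le\tfrac12.
\]
On $G$, the right-hand side of $(D_{\gk})$ is bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$. So there is a unique maximal solution $x$ with graph in the set $\Omega:=\{\max_i\psi_i<0\}\subset G$, which is open in $[0,T]\times\R^n$. Along it, write $p$ and $q$ for $p(t,x,\xi)$ and $q(t,x,\xi)$, and put
\[
s_i:=-\gamma\psi_i(t,x(t)),\qquad E:=\sum_ie^{-s_i}=\frac{|\xi|}\gamma.
\]
Since $s\le a+e^{s-a}$ for all real $s$ and $a$,
\begin{equation}\label{gap}
q=\sum_is_ie^{-s_i}\le aE+re^{-a}\qquad(a\in\R).
\end{equation}
Taking $a=0$ gives $q\le r$. Then \eqref{cq} gives $c|\xi|\le\|p\|+r$, and so $\|p\|^2\ge\frac12c^2|\xi|^2-r^2$.

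The function $t\mapsto\psi_i(t,x(t))$ is Lipschitz, and by (H3) its derivative is at most $M_t+\ip{\nabla_x\psi_i(t,x)}{\dot x}$ a.e. Therefore
\begin{equation}\label{diss}
\dot E\le M_t|\xi|+\ip{p}{f(x,u)-p}\le M_t|\xi|+\tfrac12M^2-\tfrac12\|p\|^2\le A-b|\xi|^2\quad\text{a.e.},
\end{equation}
where the last step uses $M_t|\xi|\le b|\xi|^2+2M_t^2/c^2$.

As $|\xi|=\gamma E$, it follows that $\dot E\le0$ a.e.\ on the set where $E\ge\frac12$. Hence $E\le\frac12$ throughout. The graph of $x$ thus stays in the compact subset $\{\sum_ie^{\gamma\psi_i}\le\frac12\}$ of $\Omega$, so $x$ is defined on $[0,T]$ and is the only solution. Integrating \eqref{diss} gives $\int_0^T|\xi|^2dt\le(AT+1)/b=:K^2$. Integrating \eqref{gap} with $a=\ln\gamma\ge1$ gives the bound on the gap.
\end{proof}

Next we compare two processes whose controls may differ.

\begin{proposition}\label{compare}
Let $(x,u,\xi)$ and $(y,v,\zeta)$ be processes with gaps $\Delta$ and $\Delta'$, and let
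\begin{equation}\label{theta}
\Theta:=\max_{t\in[0,T]}\int_0^t\ip{f(y,u)-f(y,v)}{x-y}\,ds.
\end{equation}
Then
\[
\|x-y\|_\infty^2\le\big(\|x(0)-y(0)\|^2+2\Delta+2\Delta'+2\Theta\big)\exp\Big(2MT+2M_\psi\int_0^T(|\xi|+|\zeta|)\,dt\Big).
\]
\end{proposition}

\begin{proof}
By (H1) and two applications of \eqref{hypo}, for a.e.\ $t$,
\begin{align*}
\frac12\frac d{dt}\|x-y\|^2
&=\ip{f(x,u)-f(y,v)}{x-y}+\ip{p(t,x,\xi)}{y-x}+\ip{p(t,y,\zeta)}{x-y}\\
&\le\ip{f(y,u)-f(y,v)}{x-y}+q(t,x,\xi)+q(t,y,\zeta)\\
&\qquad+\big(M+M_\psi|\xi|+M_\psi|\zeta|\big)\|x-y\|^2.
\end{align*}
Integrate and apply Gronwall's lemma.
\end{proof}

\begin{proposition}\label{limit}
Let $(x_j,u_j,\xi^j)$ be $K$-bounded processes whose gaps tend to $0$, with $x_j(0)\to x_0$. Then there is a $K$-bounded process $(x,u,\xi)$ with zero gap and $x(0)=x_0$ such that a subsequence of $(x_j)$ converges uniformly to $x$. If all the $u_j$ coincide, we may take $u=u_j$.
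\end{proposition}

\begin{proof}
The $x_j$ are uniformly bounded and the $\dot x_j$ are bounded in $L^2$. So, along a subsequence, $x_j\to x$ uniformly, while $\xi^j\rightharpoonup\xi$ and $f(x,u_j)\rightharpoonup w$ weakly in $L^2$. The graph of $x$ lies in $G$. Closed convex subsets of $L^2$ are weakly closed, so $\xi\ge0$, $\int_0^T|\xi|^2dt\le K^2$ and, by (H2), $w(t)\in f(x(t),U)$ a.e. By (F2), $w=f(x,u)$ for some $u\in\UU$. If the $u_j$ coincide, their common value serves as $u$.

We have $\|f(x_j,u_j)-f(x,u_j)\|\le M\|x_j-x\|_\infty$, and $\psi_i$ and $\nabla_x\psi_i$ are uniformly continuous on $G$. Hence $f(x_j,u_j)$, $p(\cdot,x_j,\xi^j)$ and $q(\cdot,x_j,\xi^j)$ converge weakly to $f(x,u)$, $p(\cdot,x,\xi)$ and $q(\cdot,x,\xi)$. It follows that
\[
x(t)=x_0+\int_0^t\big(f(x,u)-p(s,x,\xi)\big)\,ds,\qquad\int_0^Tq(s,x,\xi)\,ds=0.\qedhere
\]
\end{proof}

From now on, $k_0$ and $K$ are those of Proposition~\ref{energy}, and $\delta_k:=\sigma_k^2+(\ln\gk)/\gk$.

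\begin{corollary}\label{cor}
For each $v\in\UU$, the system $(D)$ has a unique solution $x[v]$. There is a constant $L$ such that, for all $k\ge k_0$ and $u,v\in\UU$,
\begin{equation}\label{key}
\|x_k[u]-x[v]\|_\infty^2\le L(\delta_k+\Theta),
\end{equation}
where $\Theta$ is given by \eqref{theta} with $x=x_k[u]$ and $y=x[v]$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{limit} to the processes that Proposition~\ref{energy} associates with $v$. This gives a $K$-bounded process with control $v$, initial point $x_0$ and zero gap. Its trajectory solves $(D)$ by Lemma~\ref{exact}. Any other solution with control $v$ also belongs to a process with zero gap, so the two agree by Proposition~\ref{compare}. Finally, \eqref{key} is Proposition~\ref{compare} for two $K$-bounded processes, combined with Lemma~\ref{start} and the bound on the gap in Proposition~\ref{energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

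For fixed $k\ge k_0$, the endpoint $x_k[u](T)\in C(T)$ depends continuously on the $N$ values of $u\in\UU^N$, by continuous dependence for ordinary differential equations. Since $U$ is compact, $(P^N_{\gk})$ has a minimizer.

On each mesh interval, let $m^N$ be the mean value of $\bar u$ and let $u^N$ be a point of $U$ nearest to $m^N$. Then $u^N\in\UU^N$, and $\|u^N-\bar u\|\le2\|m^N-\bar u\|\to0$ a.e.\ by Lebesgue's differentiation theorem. By dominated convergence,
\[
\omega_N:=2R\int_0^T\|f(\bar x,u^N)-f(\bar x,\bar u)\|\,dt\longrightarrow0.
\]
Put $\rho:=\sqrt{L(\delta_k+\omega_N)}$, which tends to $0$ as $k,N\to\infty$. We apply \eqref{key} twice. For $u=v=\hat u^N_{\gk}$ we have $\Theta=0$, and for $u=u^N$, $v=\bar u$ we have $\Theta\le\omega_N$. Thus
\begin{equation}\label{two}
\|\hat x^N_{\gk}-\tilde x^N_{\gk}\|_\infty\le\rho,\qquad\|x_k[u^N]-\bar x\|_\infty\le\rho.
\end{equation}
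All four trajectories end in $C(T)$. Using (H4), \eqref{two}, and the optimality of $\bar x$ and of $\hat x^N_{\gk}$, we obtain
\begin{equation}\label{chain}
\begin{aligned}
g(\bar x(T))\le g(\tilde x^N_{\gk}(T))&\le g(\hat x^N_{\gk}(T))+L_g\rho\\
&\le g(x_k[u^N](T))+L_g\rho\le g(\bar x(T))+2L_g\rho.
\end{aligned}
\end{equation}
Choose $k_\varepsilon\ge k_0$ and $N_\varepsilon$ so that $L_g\rho\le\varepsilon/3$ for $k\ge k_\varepsilon$ and $N\ge N_\varepsilon$. Then \eqref{chain} gives all the inequalities of the theorem.

Now let $k,N\to\infty$ along a sequence. By Propositions~\ref{energy} and~\ref{limit} and Lemma~\ref{exact}, there is an admissible pair $(\hat x,\hat u)$ such that $\hat x^N_{\gk}\to\hat x$ uniformly along a subsequence. By \eqref{two}, $\tilde x^N_{\gk}$ has the same limit. By \eqref{chain}, $g(\hat x(T))=g(\bar x(T))$, so $(\hat x,\hat u)$ is optimal.\qed

\subsection{Proof of Proposition~\ref{rate}}

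Only the choice of $u^N$ changes: we use the standard device of averaging the velocity. Let $t_j:=jh$ and $J_j:=[t_{j-1},t_j)$. Since $f(\bar x(t_j),U)$ is compact and convex, there is $u^N\in\UU^N$ with
\[
\int_{J_j}\big(f(\bar x(t_j),u^N(s))-f(\bar x(t_j),\bar u(s))\big)\,ds=0\qquad(j=1,\dots,N).
\]
Let $z:=x_k[u^N]-\bar x$. The integrand $\ip{f(\bar x,u^N)-f(\bar x,\bar u)}{z}$ in \eqref{theta} is bounded by $4MR$. On $J_j$, replacing $\bar x$ and $z$ by their values at $t_j$ changes it by at most $\int_{J_j}(4MR\|\dot{\bar x}\|+2M\|\dot z\|)\,ds$ and makes its integral zero. Summing over the complete mesh intervals in $[0,t]$ and adding the remaining piece, we get
\[
\Theta\le h\int_0^T\big(4MR\|\dot{\bar x}\|+2M\|\dot z\|\big)\,ds+4MRh\le\frac{L'}N,
\]
where $L'$ is independent of $k$ and $N$ by Proposition~\ref{energy}. So \eqref{two} and \eqref{chain} hold with $\rho=\sqrt{L(\delta_k+L'/N)}$.\qed

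\section{Conclusions}\label{s6}

Under (H1)--(H4) and \eqref{param}, convergence of the method rests on the Taylor inequality \eqref{hypo} and on the form \eqref{cq} of the constraint qualification. These two inequalities also give existence and uniqueness for $(D)$. The proof needs no information about the topology of the constraint boundaries or about curves in them. Convexity of $f(x,U)$ is used only to find the limiting control $\hat u$ and to obtain the rate, so the cost inequalities of Theorem~\ref{main} hold without it whenever $(P)$ has an optimal pair. As in \cite{Nour}, the results concern exact minimizers of $(P^N_{\gk})$ and do not account for the errors of numerical integration or optimization.

\end{document}
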